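# The Best Tangent Space for Circular Measures: Sharp Bounds on the Stretch of the Logarithmic Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent-space methods for probability measures on the circle replace each measure by its optimal transport map from a common base point. This never shortens a 2-Wasserstein distance, and we determine how much it must lengthen one when the base point is chosen in view of the data. For any $n\ge2$ measures and any $D>\sqrt{n-1}$, there is a base point, with density bounded above and away from zero, at which no distance grows by more than the factor $D$. The constant $\sqrt{n-1}$ is optimal. The order $\sqrt n$ persists for suitable data that admit a representation by quantile functions with distortion at most $1+\eta$, for any fixed $\eta>0$. The Wasserstein barycentre, which is the customary base point, obeys no bound in terms of $n$: it can stretch distances arbitrarily among three smooth measures. For five smooth measures, two-component tangent PCA at the barycentre can have a reconstruction error arbitrarily many times larger than at another base point.

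**Keywords:** Optimal Transport, Circular Measures, Linearised Optimal Transport, Wasserstein Barycentre, Tangent PCA

## 1 Introduction

Many methods for distributional data begin by making the data linear. One fixes an absolutely continuous probability measure $\rho$, the *base point*, and represents each observation $\mu$ by the displacement field $\log_\rho\mu$ of the optimal transport from $\rho$ to $\mu$. Principal component analysis (PCA), regression and clustering can then be run in the Hilbert space $L^2(\rho)$. These methods see the distance
$$d_\rho(\mu,\nu)=\|\log_\rho\mu-\log_\rho\nu\|_{L^2(\rho)}$$
in place of the Wasserstein distance $W_2(\mu,\nu)$. On the real line the two agree for every $\rho$.

Beraha and Pegoraro (2023) develop this approach on the circle $\mathbb S_1$. They prove that $W_2\le d_\rho$ and that $\log_\rho$ is a homeomorphism onto a convex set. They take $\rho$ to be the Wasserstein barycentre, expecting it to keep $d_\rho$ close to $W_2$, and check this by plotting one distance against the other for all pairs of observations. They also show that exact agreement certifies that the barycentre has been found.

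We ask how close to the diagonal such a plot can be brought. For distinct measures $\mu_1,\dots,\mu_n$, define the *stretch* of a base point as
$$\Lambda(\rho)=\max_{i<j}\frac{d_\rho(\mu_i,\mu_j)}{W_2(\mu_i,\mu_j)}\ \ge 1 .$$
Continuity of the logarithm gives no bound on $\Lambda(\rho)$, since the data may contain very close pairs at many unrelated scales. One base point has to serve all of these pairs at once.

### 1.1 Related Works

The linearisation goes back to Wang et al. (2013). Its use for PCA on the line is studied by Bigot et al. (2017), Cazelles et al. (2018) and Pegoraro and Beraha (2022). Díaz Martín et al. (2023) treat the circle, and Sarrazin and Schmitzer (2023) treat general manifolds. All our computations rest on the description of circular transport by Delon et al. (2010). The Wasserstein space of the circle is not flat, and its curvature is unbounded (Gomes et al., 2026).

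Quantitative comparisons between $d_\rho$ and $W_2$ usually fix $\rho$ and prove a Hölder estimate over a large class of measures (Mérigot et al., 2020; Delalande and Mérigot, 2023; Letrouit and Mérigot, 2026). Such estimates allow the ratio $d_\rho/W_2$ to blow up on close pairs. For data-dependent base points, Huynh and van der Schaar (2026) report experiments in favour of the barycentre. We know of no earlier bound on the best attainable stretch on the circle that depends only on $n$.

The closest problem is that of coupling many measures so that every pair is coupled almost optimally (Angel and Spinka, 2019; Li and Anantharam, 2019). Obstructions formed by a cycle of measures are familiar in that setting, and our Theorem 3 is of this kind. A base point induces a joint coupling, but it is a much more constrained object, because all the measures must be reached from it by optimal maps. Theorem 4 shows that this constraint alone can cost a factor of order $\sqrt n$.

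### 1.2 Our Contribution and Outline

Our main result is the identity
$$\sup_{\mu_1,\dots,\mu_n}\ \inf_\rho\ \Lambda(\rho)=\sqrt{n-1},$$
where the data range over all distinct probability measures on $\mathbb S_1$ and $\rho$ over the absolutely continuous ones. The upper bound follows from a more general theorem in which each pair has its own tolerance. Its proof finds the base point in an explicit family with $n-1$ parameters, by Brouwer's theorem. It does not provide an efficient algorithm.

We then give two constructions. The first consists of rotations of one uniform distribution on an arc. These data are almost isometric to a subset of a Hilbert space, and yet every base point has stretch of order at least $\sqrt n$. The second shows that the barycentre can be worse than a suitable base point by an unbounded factor, both for the stretch and for the reconstruction error of two-component PCA.

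Section 2 collects the background. Section 3 contains the sharp bound, and Sections 4 and 5 the two constructions. Section 6 lists the questions left open. Proofs are in the appendix.

## 2 Background on Optimal Transport on the Circle

We take $\mathbb S_1=\mathbb R/\mathbb Z$ with the arc-length distance. Our results concern ratios, so the length of the circle is immaterial.

A *lift* of a probability measure $\mu$ is a nondecreasing function $Q:\mathbb R\to\mathbb R$ with $Q(u+1)=Q(u)+1$, such that $Q \bmod 1$ pushes Lebesgue measure on $[0,1)$ to $\mu$. In other words, it is a periodic quantile function. Write $Q^t(u)=Q(u+t)$. Up to null sets, the lifts of $\mu$ are the functions $Q^t$, $t\in\mathbb R$, and $\int_0^1Q^t=t+\int_0^1Q$.

The difference of two lifts is bounded and 1-periodic. Unmarked integrals are over $(0,1)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$, which is shift invariant on periodic functions.

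**Theorem 1** (Delon et al., 2010; McCann, 2001; see Beraha and Pegoraro, 2023, Section 3). *Let $R$ and $Q$ be lifts of $\rho$ and $\mu$. The function $t\mapsto\|Q^t-R\|^2$ is convex, tends to infinity with $|t|$, and has minimum $W_2^2(\rho,\mu)$. If $\rho$ is absolutely continuous, the minimiser $t^*$ is unique and $(\log_\rho\mu)\circ R=Q^{t^*}-R$ almost everywhere.*

We call $Q^{t^*}$ the *$R$-optimal* lift of $\mu$. If $Q_\mu$ and $Q_\nu$ are $R$-optimal, then
$$d_\rho(\mu,\nu)=\|Q_\mu-Q_\nu\|\ \ge\ W_2(\mu,\nu). \tag{1}$$
For $v\in L^2(\rho)$, the measure $\exp_\rho v$ is the image of $\rho$ under $x\mapsto x+v(x)$. The map $\exp_\rho$ is 1-Lipschitz on all of $L^2(\rho)$.

The next lemma is the zero-mean condition of Beraha and Pegoraro (2023, Theorem 3), written in the quantile variable.

**Lemma 1.** *Let $R$ be a bi-Lipschitz lift. A lift $Q$ is $R$-optimal if and only if $\int(Q-R)R'=0$.*

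Indeed, by dominated convergence the convex function $\|Q^t-R\|^2=\|Q-R^{-t}\|^2$ has derivative $2\int(Q-R)R'$ at $t=0$.

## 3 The Best Base Point

Give each pair of indices a weight $p_{ij}=p_{ji}>0$. We seek a base point such that
$$d_\rho^2(\mu_i,\mu_j)\le\Big(1+\frac1{p_{ij}}\Big)W_2^2(\mu_i,\mu_j)\qquad\text{for all }i\ne j. \tag{2}$$
A large weight asks for an accurate distance. We view the pairs as edges of the complete graph on $\{1,\dots,n\}$, and the weight of a set of edges is the sum of their weights.

**Theorem 2.** *Let $\mu_1,\dots,\mu_n$, $n\ge2$, be distinct probability measures on $\mathbb S_1$. Suppose that every forest with at most $n-2$ edges has weight less than $1$. Then (2) holds for a base point $\rho$ whose density is bounded above and away from zero. It has a lift $R$ with*
$$R'\ \propto\ \exp\Big(\sum_{i=1}^n\xi_iQ_i\Big),\qquad \sum_{i=1}^n\xi_i=0,$$
*where $Q_i$ is the $R$-optimal lift of $\mu_i$.*

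No regularity is required of the data, although the bounds on the density of $\rho$ depend on them. If the data have smooth positive densities, so does $\rho$.

Let us describe the idea. The choices of lifts that meet the tolerances in (2) form a polytope of shifts, and convexity along cycles shows that it is not empty. The difficulty is that a given choice of lifts need not be optimal for any base point.

Consider a boundary point of the polytope, where some pairs have used up their tolerance. For each such pair, the excess comes from shifting a monotone function, so it has a definite sign. By Carathéodory's theorem only a forest of pairs matters, and then the excesses cannot be cancelled at every quantile. A base point that puts weight on the uncancelled quantiles pushes the shifts back into the polytope. Brouwer's theorem turns this into an equilibrium.

The next result is a near converse.

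**Theorem 3.** *Suppose that some cycle $C$ through at least three indices satisfies*
$$\sum_{e\in C}p_e-2\max_{e\in C}p_e>1 .$$
*Then there are $n$ distinct Dirac masses for which (2) fails at every base point. If $C$ passes through all the indices and its weights are equal, the masses can be taken equally spaced.*

For a constant weight $p$, Theorem 2 applies when $(n-2)p<1$ and Theorem 3 when $(n-2)p>1$. Taking $p=1/(D^2-1)$ gives the exact constant.

**Corollary 1.** *For any $n\ge2$ distinct measures on $\mathbb S_1$ and any $D>\sqrt{n-1}$, there is a base point with $\Lambda(\rho)\le D$. For $n$ equally spaced Dirac masses, every base point has $\Lambda(\rho)\ge\sqrt{n-1}$.*

Unequal weights allow one base point to serve nested subsets of the data.

**Corollary 2.** *Let $n\ge3$, let $q_2\ge\dots\ge q_n>0$, and put $\Sigma=q_2+\dots+q_{n-1}$.*

1. *If $\Sigma<1$, any distinct $\mu_1,\dots,\mu_n$ have a base point whose stretch on $\mu_1,\dots,\mu_k$ is at most $\sqrt{1+1/q_k}$, simultaneously for $k=2,\dots,n$.*
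2. *If $\Sigma>1+2(q_2-q_n)$, there are data for which no such base point exists.*

For instance, one can always obtain stretch $O(\sqrt k\,\log k)$ on the first $k$ measures, for all $k$ at once and with an absolute constant. The same statement with $O(\sqrt k)$ is false, because $\sum 1/k$ diverges.

## 4 Nearly Flat Data

Equally spaced Dirac masses form a cycle on which no choice of lifts is accurate. One might hope that a good base point exists whenever accurate lifts do. This is not so.

**Theorem 4.** *Let $M>64$ and $k\ge1$ be integers, and let $n=M(k+1)$. There are $n$ distinct rotations $\mu_1,\dots,\mu_n$ of the uniform distribution on an arc of length $1-8/M$ with the following properties.*

1. *They have lifts $Q_1,\dots,Q_n$ such that, for all $i,j$,*
$$W_2^2(\mu_i,\mu_j)\le\|Q_i-Q_j\|^2\le\frac{M+8}{M-64}\,W_2^2(\mu_i,\mu_j).$$
2. *Every base point has $\Lambda(\rho)\ge\sqrt{n/M-1}$.*

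Fix a large $M$ and let $k$ grow. The data then embed in a Hilbert space with distortion $1+O(1/M)$, and they have a joint coupling that is almost optimal for every pair. Even so, their best tangent space is as bad as Corollary 1 permits, up to a factor depending only on $M$. The loss is therefore a property of logarithmic maps, and is not forced by the metric structure of the data.

## 5 The Barycentre as Base Point

The barycentre $\bar\mu$ minimises $\sum_iW_2^2(\,\cdot\,,\mu_i)$. For absolutely continuous data it is unique and absolutely continuous (Kim and Pass, 2017). It is a good base point on average, since
$$\sum_{i<j}d_{\bar\mu}^2(\mu_i,\mu_j)\le n\sum_iW_2^2(\bar\mu,\mu_i)\le2\sum_{i<j}W_2^2(\mu_i,\mu_j).$$
The first inequality holds for any $n$ vectors in a Hilbert space, and the second follows by comparing $\bar\mu$ with each $\mu_j$. This estimate does not control close pairs, and errors on close pairs can mislead PCA.

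Given a base point $\rho$, let $\hat v_i$ be the projection of $\log_\rho\mu_i$ on a least-squares two-dimensional affine subspace of $L^2(\rho)$. The reconstruction error of two-component tangent PCA is
$$\mathcal E(\rho)=\sum_{i=1}^nW_2^2(\mu_i,\exp_\rho\hat v_i).$$

**Theorem 5.** *Let $D>0$.*

1. *There are three measures with smooth positive densities such that $\Lambda(\bar\mu)>D$.*
2. *There are five measures with smooth positive densities, and a base point $\rho$, such that $\mathcal E(\bar\mu)>D\,\mathcal E(\rho)$. At both base points, all the projections $\hat v_i$ lie in the image of the logarithmic map.*

By Corollary 1, the three measures in item 1 have other base points with stretch below $1.42$.

Beraha and Pegoraro (2023, Appendix C) argue that centring at the barycentre leads to smaller reconstruction errors than centring elsewhere. Item 2 shows that, for the error $\mathcal E$, this can fail by an arbitrary factor. Since the projections stay in the image of the logarithm, imposing the constraint of convex PCA on them does not remove the failure.

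The mechanism is as follows. One observation has a region of very low density, which the barycentre inherits. At the barycentre, a small difference between two other observations is then represented mostly by a shift of their quantiles. This shift has a large norm but does not change the measures, and PCA spends a component on it.

## 6 Discussion

When the base point is free, the continuity theorem of Beraha and Pegoraro (2023) can be strengthened on any $n$ measures to a Lipschitz bound that depends only on $n$. The optimal constant is $\sqrt{n-1}$, and no bound of this kind holds at the barycentre.

Several questions remain. Theorem 2 reduces the search for a base point to a system of $n-1$ equations, but we do not know the complexity of solving it. For unequal weights, Theorems 2 and 3 leave a gap. Theorem 2 controls distances, and we do not claim that its base point is also best for PCA. Finally, the proof uses the quadratic cost and the fact that the lifts of a measure form an ordered one-parameter family, so it does not extend as it stands to other costs or manifolds.

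## Appendix A Proofs

### A.1 Proof of Theorem 2

Fix arbitrary lifts $Q_1,\dots,Q_n$ of the data. Let $\kappa<1$ be the largest weight of a forest with at most $n-2$ edges. For an ordered pair $e=(i,j)$, put
$$d_e=W_2(\mu_i,\mu_j)>0,\qquad C_e(t)=\|Q_j^t-Q_i\|^2 .$$
Let $t_e$ be a minimiser of $C_e$, so that $C_e(t_e)=d_e^2$. Let $b_e$ be the largest $t$ with $C_e(t)\le(1+1/p_e)d_e^2$. By Theorem 1, $b_e>t_e$ and
$$C_e(b_e)=(1+1/p_e)\,d_e^2 .$$
Since $C_{ji}(t)=C_{ij}(-t)$, the set on which $C_{ij}\le(1+1/p_{ij})d_{ij}^2$ is the interval $[-b_{ji},b_{ij}]$. Define
$$H=\Big\{\theta\in\mathbb R^n:\sum_i\theta_i=0\Big\},\qquad \Theta=\{\theta\in H:\ \theta_j-\theta_i\le b_{ij}\ \text{ for all }i\ne j\}.$$
The set $\Theta$ is compact and convex, and every $\theta\in\Theta$ satisfies
$$\|Q_j^{\theta_j}-Q_i^{\theta_i}\|^2\le(1+1/p_{ij})\,d_{ij}^2\qquad\text{for all }i\neq j. \tag{3}$$
We need two preliminary lemmas.

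**Lemma 2.** *The set $\Theta$ is not empty.*

*Proof.* A system of difference constraints is solvable if and only if the bounds have nonnegative sum along every directed cycle. Take a directed cycle through $m$ distinct indices, $2\le m\le n$. With sums over its edges, put $L=\sum d_e$ and $h=-\sum t_e$. We must show that $\sum b_e\ge0$. This is clear if $h\le0$, so assume $h>0$.

Fix an edge $e=(i,j)$ and follow the rest of the cycle from $j$ to $i$. The triangle inequality and shift invariance give $C_{ji}(\sum_{f\ne e}t_f)\le(L-d_e)^2$, that is,
$$C_e(t_e+h)\le(L-d_e)^2 . \tag{4}$$
If $(L-d_e)^2\le(1+1/p_e)d_e^2$ for some $e$, then $b_e\ge t_e+h$. Since $b_f\ge t_f$ for the other edges, we are done.

Otherwise $x_e=d_e/L<1/2$ for every $e$, so $m\ge3$, and
$$s_e=\frac{d_e^2/p_e}{(L-d_e)^2-d_e^2}=\frac{x_e^2}{p_e(1-2x_e)}\in(0,1).$$
By convexity and (4),
$$C_e(t_e+s_eh)\le(1-s_e)d_e^2+s_e(L-d_e)^2=(1+1/p_e)d_e^2 .$$
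Hence $b_e\ge t_e+s_eh$, and it suffices to prove that $\sum s_e\ge1$.

The numbers $1-2x_e$ lie in $(0,1)$ and add up to $m-2$. So $\sum p_e(1-2x_e)$ is at most the weight of the $m-2$ heaviest edges of the cycle. These edges form a forest, so that weight is at most $\kappa$. By the Cauchy–Schwarz inequality,
$$1=\Big(\sum x_e\Big)^2\le\Big(\sum s_e\Big)\Big(\sum p_e(1-2x_e)\Big)\le\sum s_e .\qquad\square$$

A vector $\xi\in H$ is *normal* to $\Theta$ at $\theta\in\Theta$ if $\xi\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. For $\xi\in H$ put
$$Y_{\theta,\xi}=\sum_i\xi_iQ_i^{\theta_i},$$
which is bounded and 1-periodic. We write $y^+$ and $y^-$ for the positive and negative parts of $y$.

**Lemma 3.** *There is $c>0$ such that $\int Y_{\theta,\xi}^+\ge c|\xi|$ whenever $\theta\in\Theta$ and $\xi$ is normal to $\Theta$ at $\theta$.*

*Proof.* The pairs $(\theta,\xi)$ with $\xi$ a unit normal at $\theta$ form a compact set. The function $\int Y^+_{\theta,\xi}$ is continuous, and positively homogeneous in $\xi$. So it is enough to show that it is positive for each normal $\xi\ne0$.

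Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. The normal cone at $\theta$ is generated by the vectors $\mathbf e_j-\mathbf e_i$ for which $\theta_j-\theta_i=b_{ij}$. By Carathéodory's theorem for cones,
$$\xi=\sum_{e=(i,j)\in F}\lambda_e(\mathbf e_j-\mathbf e_i),\qquad\lambda_e>0,$$
with linearly independent generators. Linear independence means that $F$ is a forest, and so $1\le|F|\le n-1$. We have
$$Y_{\theta,\xi}=\sum_{e\in F}y_e,\qquad y_e=\lambda_e\big(Q_j^{\theta_j}-Q_i^{\theta_i}\big).$$

For $e\in F$ we have $\theta_j=\theta_i+b_e$, so $\|y_e\|^2=(1+1/p_e)\lambda_e^2d_e^2$. Since $b_e>t_e$ and $Q_j$ is nondecreasing,
$$y_e\ge\lambda_e\big(Q_j^{\theta_i+t_e}-Q_i^{\theta_i}\big),$$
and the right-hand side has norm $\lambda_ed_e$. Therefore
$$\|y_e^-\|^2\le\lambda_e^2d_e^2,\qquad\|y_e^+\|^2\ge\lambda_e^2d_e^2/p_e . \tag{5}$$

Suppose that $\sum y_e\le0$ almost everywhere. At a point where some $y_e$ is positive, the edges with $y_e<0$ form a proper subset of $F$, whose weight is at most $\kappa$. At almost every such point, the Cauchy–Schwarz inequality gives
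$$\sum_e(y_e^+)^2\le\Big(\sum_ey_e^+\Big)^2\le\Big(\sum_ey_e^-\Big)^2\le\kappa\sum_e\frac{(y_e^-)^2}{p_e}.$$
At the other points the left-hand side is zero. Integrating and using (5), we obtain
$$\sum_e\lambda_e^2d_e^2/p_e\le\kappa\sum_e\lambda_e^2d_e^2/p_e ,$$
which is impossible because $\kappa<1$. $\square$

We can now prove Theorem 2. For $z\in H$, let $\theta=\theta(z)$ be the point of $\Theta$ nearest to $z$, and put $\xi=z-\theta$. Both depend continuously on $z$, and $\xi$ is normal to $\Theta$ at $\theta$. With $Y=Y_{\theta,\xi}$, define
$$w_z=\frac{e^{Y}}{\int e^{Y}},\qquad V_i(z)=\int\Big(Q_i^{\theta_i}-\frac1n\sum_jQ_j^{\theta_j}\Big)w_z .$$
The functions $Q_i^{\theta_i}$ are bounded on $[0,1]$ uniformly over $\theta\in\Theta$, and depend continuously on $\theta$ in $L^2(0,1)$. Hence $V:H\to H$ is bounded and continuous.

Jensen's inequality gives $\int w_z\log w_z\ge0$. Using $e^Y\ge Y^+$ and Lemma 3, we find for $\xi\neq0$ that
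$$\xi\cdot V(z)=\int Yw_z\ \ge\ \log\int e^Y\ \ge\ \log(c|\xi|).$$
As $|z|\to\infty$, we have $|\xi|\to\infty$, while $\theta\cdot V(z)$ stays bounded. Thus $z\cdot V(z)>0$ on a large sphere in $H$. By Brouwer's theorem, $V$ vanishes at some point $z$.

At this point, $\int Q_i^{\theta_i}w_z$ does not depend on $i$. Put
$$R(u)=r_0+\int_0^uw_z,$$
where $r_0$ is chosen so that $\int Rw_z$ equals this common value. The function $w_z$ is periodic, has integral one, and is bounded above and away from zero. So $R$ is a bi-Lipschitz lift of a measure $\rho$ whose density is bounded above and away from zero.

By construction, $\int(Q_i^{\theta_i}-R)R'=0$ for every $i$. By Lemma 1, each $Q_i^{\theta_i}$ is $R$-optimal. Now (1) and (3) give (2), and $R'=w_z$ has the stated form. $\square$

### A.2 Proof of Theorem 3 and of the Corollaries

Let $\sigma=\sum_{e\in C}p_e$ and $\ell_e=p_e/\sigma$. These numbers add up to one, and by hypothesis each is less than $1/2$. Place the Dirac masses indexed by $C$ around the circle in the order of $C$, so that the edge $e$ spans an arc of length $\ell_e$. Place any remaining masses at other points. Let $I_e$ be the arc antipodal to the one spanned by $e$. The arcs $I_e$ cover the circle and overlap only at endpoints.

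For any base point $\rho$, the value $\log_\rho\delta_a(x)$ is the representative of $a-x$ in $(-1/2,1/2)$, for $\rho$-almost every $x$. So the logarithms at the two ends of $e$ differ in absolute value by $1-\ell_e$ on $I_e$, and by $\ell_e$ elsewhere. Their squared distance is
$$\ell_e^2+(1-2\ell_e)\,\rho(I_e),$$
while their Wasserstein distance is $\ell_e$. If (2) held, we would have
$$1=\sum_{e\in C}\rho(I_e)\le\sum_{e\in C}\frac{\ell_e^2}{p_e(1-2\ell_e)}=\sum_{e\in C}\frac{\ell_e}{\sigma-2p_e}\le\frac1{\sigma-2\max_{e\in C}p_e}<1 .$$
This contradiction proves Theorem 3. Corollary 1 follows as explained in Section 3; for $n=2$ its lower bound is just (1).

For Corollary 2, set $p_{ij}=q_{\max(i,j)}$. Then (2) is equivalent to the required bounds on the stretch. A forest has at most $k-1$ edges within $\{1,\dots,k\}$. If its edges are ordered by their larger endpoint, the $l$-th edge therefore has weight at most $q_{l+1}$. So a forest with at most $n-2$ edges has weight at most $\Sigma$, and Theorem 2 gives item 1. The cycle $1,2,\dots,n,1$ has weight $\Sigma+2q_n$ and largest edge weight $q_2$, so Theorem 3 gives item 2. $\square$

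### A.3 Proof of Theorem 4

Put $g=8/M<1/8$ and $\ell=g^2/4$, so that $M\ell=2g$. Let
$$J(u)=\lfloor u\rfloor+\tfrac12,\qquad Q=(1-g)\,\mathrm{id}+gJ .$$
Then $Q$ is a lift of the uniform distribution on $[g/2,1-g/2]$. Let $\nu_a$ be the rotation of this distribution by $a$. Its lifts are
$$Q_{a,t}(u)=Q(u-t)+a=u+(a-t)+g\big(\tfrac12-\{u-t\}\big),\qquad t\in\mathbb R,$$
where $\{\cdot\}$ denotes the fractional part. Direct integration gives
$$\|Q_{a,t}-Q_{b,s}\|^2=\big(a-b-(t-s)\big)^2+\omega(t-s),\qquad\omega(t)=g^2\{t\}(1-\{t\}). \tag{6}$$
The function $\omega$ is even and $g^2$-Lipschitz, and $\omega(t)\ge g^2|t|/2$ for $|t|\le1/2$. By Theorem 1,
$$W_2^2(\nu_a,\nu_b)=\min_t\big[(a-b-t)^2+\omega(t)\big]. \tag{7}$$

Consider the disjoint intervals $S_j=[j/M,\,j/M+\ell]$, for $0\le j<M$. The data are the measures $\nu_a$, where $a$ runs over $k+1$ equally spaced points of each $S_j$, including both endpoints.

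*Proof of item 1.* For $a\in S_j$ we use the lift $Q_{a,j/M}$. The lower bound holds for any lifts, so we prove the upper bound.

Suppose first that $a,b\in S_j$. Their lifts are at distance $|a-b|\le\ell$. For $|t|\le1/2$ we have $\omega(t)\ge2|a-b||t|$, and for $|t|>1/2$ we have $|a-b-t|\ge|a-b|$. So the minimum in (7) is attained at $t=0$, and
$$W_2(\nu_a,\nu_b)=|a-b| . \tag{8}$$

Now let $a\in S_j$ and $b\in S_{j'}$ with $j\ne j'$. Put $\omega_0=\omega((j-j')/M)$, and note that $\omega_0\ge g^2/(2M)=g^3/16$. By (6), the squared distance between the lifts is at most
$$\ell^2+\omega_0\le(1+g)\,\omega_0 .$$
By (7) and the Lipschitz bound on $\omega$,
$$W_2^2(\nu_a,\nu_b)\ge\omega(a-b)+\min_r\big(r^2-g^2|r|\big)\ge\omega_0-g^2\ell-\frac{g^4}4\ge(1-8g)\,\omega_0 .$$
The ratio is at most $(1+g)/(1-8g)=(M+8)/(M-64)$.

*Proof of item 2.* Let $R$ be a lift of a base point $\rho$, and let $Q_{a,t(a)}$ be the $R$-optimal lift of $\nu_a$, for $a\in\mathbb R$. Since $Q_{a+1,t+1}=Q_{a,t}$, we have $t(a+1)=t(a)+1$.

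Put $\Phi(t)=\|Q^{-t}-R\|^2$. Expanding the square gives
$$\Phi(t)=(1-g)\|\mathrm{id}^{-t}-R\|^2+g\|J^{-t}-R\|^2-g(1-g)\|\mathrm{id}-J\|^2 .$$
The first squared norm equals $t^2$ plus an affine function of $t$. The second is convex by Theorem 1, since $J$ is a lift of a Dirac mass. Hence $\Phi(t)-(1-g)t^2$ is convex.

Moreover, $\|Q_{a,t}-R\|^2$ equals $\Phi(t)-2at$ plus terms independent of $t$. So $2a$ is a subgradient of $\Phi$ at $t(a)$, and strong convexity yields
$$0\le t(b)-t(a)\le\frac{b-a}{1-g}\qquad\text{for }a\le b. \tag{9}$$

The complement of the intervals $S_j$ in $[0,1]$ has length $1-2g$. By (9), the total increase of $t$ on this complement is at most $(1-2g)/(1-g)\le1-g$. The total increase on the intervals $S_j$ is therefore at least $g$.

These intervals contain $Mk$ pairs of consecutive data points. For one such pair $a<b$,
$$t(b)-t(a)\ge\frac g{Mk}=\frac{\ell}{2k},$$
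and $t(b)-t(a)\le1/2$ by (9). Using (1), (6) and (8), we conclude that
$$d_\rho^2(\nu_a,\nu_b)\ge\omega\big(t(b)-t(a)\big)\ge\frac{g^2\ell}{4k}=\frac{\ell^2}{k}=k\,W_2^2(\nu_a,\nu_b).$$
Since $k=n/M-1$, this proves item 2. $\square$

### A.4 Proof of Theorem 5

We identify the barycentre by the usual duality argument of Agueh and Carlier (2011).

**Lemma 4.** *Let $Q_1,\dots,Q_n$ be smooth lifts of $\mu_1,\dots,\mu_n$ with positive derivatives, and let $\bar Q=\frac1n\sum Q_i$. If $\int(Q_i-\bar Q)\bar Q'=0$ for every $i$, then $\bar Q$ is a lift of the barycentre and each $Q_i$ is $\bar Q$-optimal.*

*Proof.* Let $\bar\nu$ be the measure with lift $\bar Q$. By Lemma 1, each $Q_i$ is $\bar Q$-optimal, so $\sum_i\log_{\bar\nu}\mu_i=0$.

By McCann (2001), $\log_{\bar\nu}\mu_i=-\phi_i'$ almost everywhere, where $\phi_i$ is a Lipschitz Kantorovich potential for half the squared distance. Since $\bar\nu$ has a positive density, $\sum\phi_i$ is constant. For any $\nu$, Kantorovich duality gives
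$$\tfrac12W_2^2(\nu,\mu_i)\ge\tfrac12W_2^2(\bar\nu,\mu_i)+\int_{\mathbb S_1}\phi_i\,\mathrm d(\nu-\bar\nu).$$
Summing over $i$ shows that $\bar\nu$ is a barycentre. It is the only one by Kim and Pass (2017). $\square$

For $|r|<1$, let $\pi_r(u)=\sum_{m\in\mathbb Z}r^{|m|}e^{2\pi imu}$ be the Poisson kernel. It is smooth, positive and even, has integral one, and satisfies
$$\int\pi_r\pi_s=\frac{1+rs}{1-rs}.$$
Given a large $K$, choose $a,b\in(0,1)$ with $\|\pi_{-a}\|^2=K$ and $\|\pi_b\|^2=K^2$. Define the odd lifts
$$Q(u)=\int_0^u\pi_{-a},\qquad P(u)=\int_0^u\pi_b,\qquad\bar Q=\frac{(n-1)Q+P}{n},$$
where $n=3$ for item 1 and $n=5$ for item 2. Let $\rho$ be the measure with lift $Q$.

Let $\alpha\in[0,\pi/2)$ be the angle between $Q'$ and $\bar Q'$ in $L^2(0,1)$. We have $\int Q'P'\le1$ and $\|n\bar Q'\|\ge\|P'\|=K$. Hence
$$\cos\alpha\le\frac{(n-1)K+1}{\sqrt K\cdot K}\le\frac5{\sqrt K},$$
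so $\tan\alpha\to\infty$ as $K\to\infty$.

Let $Z$ be the component of $Q'$ orthogonal to $\bar Q'$. It is smooth, periodic and even, and
$$\|Z\|=\|Q'\|\sin\alpha,\qquad\|Z-Q'\|=\|Q'\|\cos\alpha .$$
We now fix $K$ and let $\varepsilon\to0$. For small $\varepsilon$, the functions $Q\pm\varepsilon Z$ have positive derivatives, so they are lifts of measures $\mu_\pm$ with smooth positive densities. Comparing them with the lifts $Q^{\pm\varepsilon}$ of $\rho$ gives
$$W_2(\mu_\pm,\rho)\le\|Q\pm\varepsilon Z-Q^{\pm\varepsilon}\|=\varepsilon\|Q'\|\cos\alpha+O(\varepsilon^2). \tag{10}$$

*Proof of item 1.* Take the data with lifts $Q+\varepsilon Z$, $Q-\varepsilon Z$ and $P$. Their mean is $\bar Q$. The periodic functions $Q-\bar Q$ and $P-\bar Q$ are odd, hence orthogonal to the even function $\bar Q'$. The function $Z$ is orthogonal to $\bar Q'$ by construction. So Lemma 4 applies, and
$$d_{\bar\mu}(\mu_+,\mu_-)=2\varepsilon\|Q'\|\sin\alpha .$$
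By (10) and the triangle inequality, $\Lambda(\bar\mu)\ge\tan\alpha-O(\varepsilon)$. It remains to take $K$ large and then $\varepsilon$ small.

*Proof of item 2.* Put $U=P-Q$. Choose a smooth, odd, periodic function $X$ orthogonal to $U$, with $\|X\|=\|Z\|/2$. Take the five data with lifts
$$Q\pm\varepsilon Z,\qquad Q\pm\varepsilon X,\qquad P .$$
As before, Lemma 4 shows that $\bar Q$ is a lift of the barycentre and that these five lifts are $\bar Q$-optimal. By parity and Lemma 1, the lifts $Q\pm\varepsilon X$ and $P$ are also $Q$-optimal.

At the barycentre, the tangent vectors are $-U/5\pm\varepsilon Z$, $-U/5\pm\varepsilon X$ and $4U/5$. The functions $U$, $Z$, $X$ are mutually orthogonal. They are the principal directions, with sums of squares
$$\tfrac45\|U\|^2>2\varepsilon^2\|Z\|^2>2\varepsilon^2\|X\|^2$$
for small $\varepsilon$. So two-component PCA reproduces $Q\pm\varepsilon Z$ and $P$ exactly, and replaces $Q\pm\varepsilon X$ by $Q$. All these projections are $\bar Q$-optimal lifts. Since $Q\pm\varepsilon X$ are $Q$-optimal,
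$$\mathcal E(\bar\mu)=2\varepsilon^2\|X\|^2=\tfrac12\varepsilon^2\|Q'\|^2\sin^2\alpha .$$

At $\rho$, the plane spanned by $U$ and $X$ contains the origin and three of the five tangent vectors. The other two have norms $W_2(\mu_\pm,\rho)$. A least-squares plane has no larger residual than this plane, and $\exp_\rho$ is 1-Lipschitz. By (10),
$$\mathcal E(\rho)\le2\varepsilon^2\|Q'\|^2\cos^2\alpha+O(\varepsilon^3).$$
Hence $\mathcal E(\bar\mu)>D\,\mathcal E(\rho)$ once $\tan^2\alpha>4D$ and $\varepsilon$ is small.

It remains to check that the projections at $\rho$ lie in the image of $\log_\rho$. The $Q$-optimal lift of $\mu_\pm$ is $(Q\pm\varepsilon Z)^{t}$ for some $t$. By (10) its integral differs from that of $Q$ by $O(\varepsilon)$, so $t=O(\varepsilon)$. Thus one of the five $Q$-optimal lifts is $P$, and the other four are within $O(\varepsilon)$ of $Q$ in $C^1$.

Each projection, viewed as a function $G$ of the quantile variable, is an affine combination of these five lifts. Its coefficients form a row of an orthogonal projection matrix, so they are bounded. Hence $\int(G-Q)Q'=0$, and $G$ is within $O(\varepsilon)$ in $C^1$ of $Q+sU$ for some $s$.

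The residual bound places $G$ within $O(\varepsilon)$ of $Q$ or of $P$ in $L^2$. So $s$ is within $O(\varepsilon)$ of $0$ or $1$, and $G'>0$ for small $\varepsilon$. By Lemma 1, $G$ is a $Q$-optimal lift, as required. $\square$
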